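# Linear Convergence of Incremental Penalty Methods without Per-Constraint Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth strongly convex function is to be minimized under $m$ linear inequalities. The inequalities are seen only through independent uniform samples, and only a fixed number of vectors can be stored. In this setting, Nedić and Tatarenko proved that an incremental Huber penalty method has mean square error $O(1/\sqrt k)$, and later guarantees are of order $1/k$. We obtain linear convergence to the exact solution for the same class of problems. First, we supplement their iteration with a correction driven by the same samples, which gives error $O(e^{-ck})$. Second, we construct a restarted penalty method for which $1/c$ is polynomial in $m$, the condition number of the objective, and a Hoffman constant of the constraint matrix alone. Neither method stores individual multipliers or constraint indices, and no nondegeneracy is assumed.

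## I. Introduction

The subject of this paper is the problem
$$
\text{minimize } f(x)\quad\text{subject to}\quad x\in X=\{x\in\mathbb R^n\mid \langle a_i,x\rangle\le b_i,\ i=1,\dots,m\},\tag{1}
$$
where $m\ge2$, the set $X$ is nonempty, and $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient. We write $x^*$ for the solution and $\kappa=L/\mu$. When there are many constraints, it is attractive to draw one of them, update a few vectors, and discard it.

Random projection methods [1], [2] work in this way, and rates of order $1/k$ are known for such methods under strong convexity [3]. The randomized feasibility method of [4] converges linearly up to a prescribed tolerance. Among penalty methods, the quadratic smoothing scheme of [5] has the rate $O(\ln k/k)$. Nedić and Tatarenko [6] used one-sided Huber penalties with time-varying parameters and proved $\mathbb E\|x_k-x^*\|^2=O(1/\sqrt k)$. They later obtained $O(\ln^\epsilon k/k)$ for function values at averaged iterates [7].

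The faster methods known to us need more access or more memory. Li, Grigas and Atamtürk [8] reach expected distance $\varepsilon$ in $\tilde O(1/\sqrt\varepsilon)$ steps by accelerated variance reduction, which uses full gradients or a gradient table. The decoupling method of Mishchenko and Richtárik [9] keeps a dual variable for each inequality. It has the rate $O(1/k^2)$, and a linear rate if the rows are linearly independent. For *equality* constraints, it converges linearly with just one extra vector. Primal-dual coordinate methods converge linearly under metric subregularity [10], but store a dual vector in $\mathbb R^m$. Moreover, primal-dual error-bound constants generally depend on the right-hand side and the objective. For linear programs, Cole, Hertrich, Tao and Végh [11] reduced this dependence to a logarithmic one by combining full gradient steps with the variable fixing of Tardos [12].

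We show that the access and memory used in [6] already suffice for a linear rate. There are two results.

- Proposition 1 adds a correction sequence to the iteration of [6] and gives $\mathbb E\|\hat x_k-x^*\|^2\le Ce^{-ck}$. The method needs only $\mu$, $L$ and $m$. Some modification is necessary, since no parameter schedule gives the original iterates error $o(1/k^2)$ on all problems (Example 1).
- Proposition 2 gives, for every budget of $k$ samples,
$$\mathbb E\|\hat x_k-x^*\|^2\le 5D^2\exp\big(-k/\mathrm{poly}(m,H,\kappa)\big).$$
Here $H$ is a Hoffman constant of the vectors $a_i$, and $D$ measures the initial error and gradient. The exponent does not depend on $b$, on the multipliers, or on how close the problem is to degeneracy.

Neither result needs a Slater point, strict complementarity, or independent active constraints. We know of no earlier linear rate for (1) with sampled constraints and a fixed number of stored vectors.

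We use the equality-constrained iteration of [9], the Kaczmarz method [13], [14], and the proximity principle of [12]. Recognizing active constraints by a threshold is also an established idea [15], used with sampled constraints in [8], [16]. Recomputing constraint weights from stored primal points appears in streaming linear programming [17]. Our contribution is to run both identification and variable fixing with every working set encoded by a single point and a threshold, at a total cost linear in $\ln(1/\varepsilon)$.

## II. Problem formulation and penalty functions

A method receives samples $(a_{i_k},b_{i_k})$, where the $i_k$ are independent and uniform on $\{1,\dots,m\}$. The indices themselves are never used. Our methods store an absolute constant number of real scalars and vectors in $\mathbb R^n$. They spend $O(n)$ operations and at most two gradient evaluations per sample. Each sample can be normalized on arrival, so we take $\|a_i\|=1$. The initial point $x_1$ is deterministic.

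For $\delta>0$, the scalar penalty of [6] is
$$
h_\delta(t)=\begin{cases}t,& t>\delta,\\ (t+\delta)^2/(4\delta),& |t|\le\delta,\\ 0,& t<-\delta.\end{cases}
$$
It is convex, and $h_\delta(t)\ge\max\{t,0\}$. Its derivative increases linearly from $0$ to $1$ on $[-\delta,\delta]$.

Let $A$ be the matrix with rows $a_i$. For an index set $J$, let $S_J=\operatorname{span}\{a_i\mid i\in J\}$, and let $P_J$ be the orthogonal projector onto $S_J$. Euclidean projection onto $Y$ is denoted by $\Pi_Y$. Put
$$
g^*=\nabla f(x^*),\qquad \sigma_i=b_i-\langle a_i,x^*\rangle,\qquad I^*=\{i\mid\sigma_i=0\}.
$$
Since the constraints are linear, $g^*+A^T\lambda^*=0$ for some $\lambda^*\ge0$ supported on $I^*$. We will often use that $x\mapsto x-s\nabla f(x)$ is $(1-s\mu)$-Lipschitz for $0<s\le1/L$.

Let $H\ge1$ be any number such that
$$
\sum_{i\in B}|t_i|\le H\Big\|\sum_{i\in B}t_ia_i\Big\|\quad\text{for all }t\text{, whenever }\{a_i\}_{i\in B}\text{ is linearly independent.}\tag{2}
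$$
Expanding $P_Ju$ in a basis chosen from $\{a_i\}_{i\in J}$ and taking the inner product with $u$ gives
$$
\|P_Ju\|\le H\max_{i\in J}|\langle a_i,u\rangle|.\tag{3}
$$
Unless stated otherwise, a maximum over an empty set is zero.

For an index set $E$ and $\beta\in\mathbb R^m$, define
$$
Y(E,\beta)=\{d\mid \langle a_i,d\rangle=\beta_i\ (i\in E),\ \ \langle a_i,d\rangle\le\beta_i\ (i\notin E)\}.
$$
The first lemma records two sensitivity properties of classical type, with the constants we need. Part (b) is a form of the proximity principle of [12]. Both parts also apply to any subsystem of the rows.

**Lemma 1.** *Let $Y=Y(E,\beta)$ be nonempty and let $v\in\mathbb R^n$.*

*(a) If $Y'=Y(E,\beta')$ is nonempty, then $\|\Pi_Y[v]-\Pi_{Y'}[v]\|\le H\|\beta-\beta'\|_\infty$.*

*(b) Let $d\in Y$. Let $\lambda\in\mathbb R^m$ be nonnegative outside $E$ and vanish on the constraints that are not tight at $d$. Then every constraint $i$ with $\lambda_i>H\|v-d-A^T\lambda\|$ is tight at $\Pi_Y[v]$.*

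*Proof.* (a) For $t\in[0,1]$, let $p(t)$ be the projection of $v$ onto the nonempty set $Y(E,(1-t)\beta+t\beta')$. By the optimality conditions and Carathéodory's theorem, $v-p(t)$ is a combination of a linearly independent set $B$ of tight rows, with nonnegative coefficients outside $E$.

For fixed $B$, these equations determine the point and the coefficients as affine functions of $t$. Hence the values of $t$ for which $B$ satisfies the feasibility and sign conditions form a closed interval. On this interval $p(t)-p(t')\in S_B$, so (3) shows that $p$ is Lipschitz with constant $H\|\beta-\beta'\|_\infty$. Finitely many such intervals cover $[0,1]$.

(b) Let $p=\Pi_Y[v]$ and let $\lambda'$ be a corresponding multiplier, so that $v-p=A^T\lambda'$. We have $d=\Pi_Y[d+A^T\lambda]$, and $I-\Pi_Y$ is nonexpansive. Therefore
$$\|A^T(\lambda'-\lambda)\|\le\varrho:=\|v-d-A^T\lambda\|.$$
Consider the vectors $t$ with $A^Tt=A^T(\lambda'-\lambda)$ whose nonzero entries have the signs of the corresponding entries of $\lambda'-\lambda$. They form a pointed polyhedron whose vertices are supported on independent rows. Decompose $\lambda'-\lambda=t+q$ into a convex combination of vertices and a recession direction. Then $\|t\|_1\le H\varrho$ and $A^Tq=0$, and $q$ obeys the same sign restrictions.

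Every term of the sum
$$0=\sum_l q_l\langle a_l,p-d\rangle$$
is nonnegative. Indeed, terms with $l\in E$ vanish. For $l\notin E$, if $q_l>0$ then $\lambda_l'>0$, so $l$ is tight at $p$. If $q_l<0$ then $\lambda_l>0$, so $l$ is tight at $d$.

Now suppose that $\lambda_i>H\varrho$ and that $i$ is not tight at $p$. Then $\lambda_i'=0$, so $q_i=-\lambda_i-t_i<0$. The $i$th term is then positive, a contradiction. ∎

## III. Penalty iterates with time-varying parameters

We study the recursion
$$
x_{k+1}=x_k-s_k[\nabla f(x_k)+\theta_ka_{i_k}],\qquad s_k=\min\Big\{\frac1{2L},\frac2{\mu k}\Big\}.\tag{4}
$$
Up to the scaling of the stepsize, the method of [6] is the case
$$
\theta_k=\gamma_kh'_{\delta_k}(\langle a_{i_k},x_k\rangle-b_{i_k}).\tag{5}
$$
Tuning the parameters cannot make this method converge linearly.

**Example 1.** On $\mathbb R^2$, let $f(x)=\frac12\|x-(1,0)\|^2$, with constraints $x^{(1)}\le0$ and $-x^{(1)}\le1$. Then $x^*=0$. Start at $x_1=(0,1)$, and allow arbitrary deterministic $s_k\in(0,1)$ and $\gamma_k,\delta_k>0$.

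Whenever the second constraint is drawn, $x_{k+1}^{(1)}\ge(1-s_k)x_k^{(1)}+s_k$. Thus $s_k\le2\mathbb E\|x_{k+1}\|+2\mathbb E\|x_k\|$. If $\mathbb E\|x_k\|^2=o(k^{-2})$, it follows that $s_k=o(1/k)$. But then $x_k^{(2)}=\prod_{j<k}(1-s_j)\ge ck^{-1/2}$ for some $c>0$, a contradiction.

Although the iterates converge slowly, they reach any fixed neighborhood of the solution with an exponentially small failure probability. We prove this by the usual exponential supermartingale argument. The important feature is that the exponent does not deteriorate as $\gamma_k$ grows.

**Lemma 2.** *Suppose that $\nabla f(\bar x)+\frac1m\sum_i\ell_ia_i=0$, where $|\ell_i|\le\Lambda$ and $\Lambda>0$. In (4), let $\theta_k$ be determined by the samples up to time $k$. Let $k_0\ge4\kappa$ and $\|x_{k_0}-\bar x\|\le R_0$ surely. Assume that for $k\ge k_0$ there are deterministic $\gamma_k\ge\Lambda$ and $\delta_k\ge0$ with*
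$$
|\theta_k|\le\gamma_k,\qquad(\theta_k-\ell_{i_k})\langle a_{i_k},x_k-\bar x\rangle\ge-\gamma_k\delta_k.\tag{6}
$$
*Define*
$$
\epsilon_j=\frac{4\gamma_j\delta_j}{\mu}+\frac{32\gamma_j^2}{\mu^2j},\qquad B_k=(k_0-1)R_0^2+\sum_{j=k_0}^{k-1}\epsilon_j.
$$
*Then, for every $t\ge0$,*
$$
\mathbb P\big(\exists k\ge k_0:\ (k-1)\|x_k-\bar x\|^2>B_k+t\big)\le e^{-\mu^2t/(8\Lambda^2)}.
$$

*Proof.* Put $u_k=x_k-\bar x$, $g=\nabla f(x_k)-\nabla f(\bar x)$ and $\xi_k=\nabla f(\bar x)+\ell_{i_k}a_{i_k}$. The direction in (4) equals $g+(\theta_k-\ell_{i_k})a_{i_k}+\xi_k$. Since $\|\nabla f(\bar x)\|\le\Lambda$, its squared norm is at most
$$2\|g\|^2+8\gamma_k^2\le2L\langle g,u_k\rangle+8\gamma_k^2.$$
Using (6), $2Ls_k\le1$ and strong convexity, we get
$$
\|u_{k+1}\|^2\le(1-\mu s_k)\|u_k\|^2-2s_k\langle\xi_k,u_k\rangle+2s_k\gamma_k\delta_k+8s_k^2\gamma_k^2.
$$
For $k\ge k_0$ we have $s_k=2/(\mu k)$, so
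$$
k\|u_{k+1}\|^2\le(k-2)\|u_k\|^2-\tfrac4\mu\langle\xi_k,u_k\rangle+\epsilon_k.
$$
Given the past, $\langle\xi_k,u_k\rangle$ has mean zero and lies in an interval of length $2\Lambda\|u_k\|$. Let $\alpha=\mu^2/(8\Lambda^2)$. By Hoeffding's lemma, the conditional mean of $\exp(-\frac{4\alpha}\mu\langle\xi_k,u_k\rangle)$ is at most $\exp(\alpha\|u_k\|^2)$. Hence $\exp\{\alpha[(k-1)\|u_k\|^2-B_k]\}$ is a nonnegative supermartingale with initial value at most $1$. The maximal inequality completes the proof. ∎

**Corollary 1.** *Let $\phi_i:\mathbb R\to\mathbb R$ be convex and $(\Lambda/m)$-Lipschitz, and let $\bar d$ minimize $\frac12\|d-v\|^2+\sum_i\phi_i(\langle a_i,d\rangle)$. Run (4) from $x_4=v$ with $f=\frac12\|\cdot-v\|^2$ and $\theta_k\in m\,\partial\phi_{i_k}(\langle a_{i_k},x_k\rangle)$. Then, for $k\ge4$, with probability at least $1-\zeta$,*
$$
\|x_k-\bar d\|^2\le\frac{\Lambda^2\,(3+32\ln k+8\ln(1/\zeta))}{k-1}.
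$$

*Proof.* Take $\ell_i\in m\,\partial\phi_i(\langle a_i,\bar d\rangle)$ from the optimality condition. By monotonicity of subdifferentials, Lemma 2 applies with $\mu=L=1$, $k_0=4$, $\delta_k=0$ and $\gamma_k=R_0=\Lambda$. ∎

We return to the method (4)–(5), with positive parameters such that
$$
\gamma_k\to\infty,\qquad\gamma_k^2/k\to0,\qquad\gamma_k\delta_k\to0.\tag{7}
$$
This includes the choice $\gamma_k=k^{1/4}$, $\delta_k=k^{-3/4}$ of [6]. For $N\ge1$, define
$$
\rho_N=\max\{b_{i_k}-\langle a_{i_k},x_N\rangle\mid N\le k<2N,\ \theta_k>0\},\qquad J_N=\{i\mid b_i-\langle a_i,x_N\rangle\le\rho_N\},
$$
with $\rho_N=-\infty$ if no such $k$ exists. The scalar $\rho_N$ is a running maximum. The set $J_N$ is never listed, because membership of a sample can be tested from $(x_N,\rho_N)$.

**Lemma 3.** *Under (7), $\|x_k-x^*\|$ is bounded by a deterministic sequence of order $o(\sqrt k)$. Moreover, there is $c_0>0$ such that, for all large $N$, with probability at least $1-e^{-c_0N}$,*
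$$
J_N\subseteq I^*\quad\text{and}\quad g^*\in S_{J_N}.\tag{8}
$$

*Proof.* From $\|x_{k+1}-x^*\|\le(1-\mu s_k)\|x_k-x^*\|+s_k(\|g^*\|+\gamma_k)$ we obtain
$$\|x_k-x^*\|\le\max\Big\{\|x_1-x^*\|,\ \frac{\|g^*\|+\max_{j<k}\gamma_j}{\mu}\Big\},$$
which proves the first claim.

Take $\bar x=x^*$, $\ell_i=m\lambda_i^*$, and any positive $\Lambda\ge\max_i\ell_i$. We verify (6) when $\gamma_k\ge\Lambda$. Write $i=i_k$ and $t=\langle a_i,x_k\rangle-b_i$. By complementary slackness,
$$(\theta_k-\ell_i)\langle a_i,x_k-x^*\rangle=(\theta_k-\ell_i)t+\theta_k\sigma_i\ge(\theta_k-\ell_i)t.$$
The last expression is nonnegative if $|t|>\delta_k$, and is at least $-\gamma_k\delta_k$ otherwise. So Lemma 2 applies, and $B_k=o(k)$ by (7).

Choose $r>0$ so that $4r$ is smaller than every positive $\sigma_i$, and $3Lr$ is smaller than every positive number among the finitely many distances $\operatorname{dist}(g^*,S_J)$. Put $c_0=\mu^2r^2/(16\Lambda^2)$. For large $N$, Lemma 2 with $t=Nr^2/2$ shows that, with probability at least $1-e^{-c_0N}$,
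$$\|x_k-x^*\|\le r\qquad\text{for all }N\le k\le2N.$$
Assume this event, and take $N$ so large that $N\ge4\kappa$ and $\delta_k\le r$ for $k\ge N$.

If $\theta_k>0$, then $b_{i_k}-\langle a_{i_k},x_k\rangle<\delta_k$. Hence $\rho_N\le3r$, and $\sigma_i\le4r$ for all $i\in J_N$. This proves $J_N\subseteq I^*$.

Every index $i_k$ with $N\le k<2N$ and $\theta_k>0$ belongs to $J_N$. Summing (4) therefore gives
$$x_N-x_{2N}-\sum_{k=N}^{2N-1}s_k\nabla f(x_k)\in S_{J_N}.$$
These stepsizes sum to at least $1/\mu$, so $\operatorname{dist}(g^*,S_{J_N})\le Lr+2\mu r\le3Lr$. By the choice of $r$, this distance is zero. ∎

## IV. Convergence rate of the corrected incremental method

Under (8), the point $x^*$ minimizes $f$ subject to the *equations* indexed by $J_N$. For equations $\langle a_i,x\rangle=\beta_i$, $i\in J$, we use the one-vector form of the decoupling method [9]. Start from $z_0$ and $w_0=0$. On drawing constraint $i$, set
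$$
\begin{aligned}
v_t&=z_t-\nabla f(z_t)/L-w_t,& \Delta_t&=\mathbf 1_{\{i\in J\}}(\langle a_i,v_t\rangle-\beta_i)a_i,\\
z_{t+1}&=v_t-\Delta_t,& w_{t+1}&=w_t+\Delta_t/m.
\end{aligned}\tag{9}
$$
The next lemma is essentially [9, Theorem 5]. We include a short proof in our notation.

**Lemma 4.** *Suppose the equations are consistent, and let $\bar x$ minimize $f$ subject to them. With $\nu=\min\{1/\kappa,\,1/(mH)^2\}$,*
$$
\mathbb E\|z_t-\bar x\|^2\le(1-\nu)^t\big(\|z_0-\bar x\|^2+m^2H^2\|\nabla f(\bar x)\|^2/L^2\big).
$$

*Proof.* Let $G=\sum_{i\in J}a_ia_i^T$, with pseudoinverse $G^\dagger$. We have $\langle a_i,G^\dagger a_i\rangle\le1$ for $i\in J$. By (3), $\langle q,G^\dagger q\rangle\le H^2\|q\|^2$. Define
$$q_t=w_t+\nabla f(\bar x)/L\in S_J,\qquad V_t=\|z_t-\bar x\|^2+m^2\langle q_t,G^\dagger q_t\rangle.$$
For $u=v_t-\bar x$, we have $\|u+q_t\|\le(1-1/\kappa)\|z_t-\bar x\|$ and $\|z_{t+1}-\bar x\|^2=\|u\|^2-\|\Delta_t\|^2$. Also,
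$$m^2\langle q_{t+1},G^\dagger q_{t+1}\rangle\le m^2\langle q_t,G^\dagger q_t\rangle+2m\langle q_t,G^\dagger\Delta_t\rangle+\|\Delta_t\|^2.$$
The conditional mean of $\Delta_t$ is $Gu/m$. So the conditional mean of $V_{t+1}$ is at most
$$\|u+q_t\|^2-\|q_t\|^2+m^2\langle q_t,G^\dagger q_t\rangle\le(1-\nu)V_t.$$
Iterating this inequality gives the claim. ∎

The **corrected method** runs (4)–(5) without interruption. For each $N\in\{1,2,4,\dots\}$, it also feeds the samples $2N,\dots,4N-1$ to (9), with $J=J_N$, $\beta=b$ and $z_0=x_N$. Let $z^{(N)}$ be the projection of the last iterate of this run onto the ball of radius $N$ centered at $x_N$. The output is
$$\hat x_k=z^{(N)}\qquad\text{for }4N\le k<8N.$$
Six vectors are carried between iterations: $x_k$, two reference points, $z_t$, $w_t$, and the latest output.

**Proposition 1.** *Under (7), there are $C,c>0$ such that*
$$\mathbb E\|\hat x_k-x^*\|^2\le Ce^{-ck}\qquad\text{for all }k\ge4.$$
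*In addition, $\limsup_{k\to\infty}\frac1k\ln\|\hat x_k-x^*\|^2\le-\nu/4$ almost surely.*

*Proof.* By Lemma 3, for large $N$ the ball defining $z^{(N)}$ surely contains $x^*$. Thus the projection does not increase the error, and $\|z^{(N)}-x^*\|\le2N$.

Let $\mathcal G_N$ be the event (8). It is determined by the samples before time $2N$. On this event, Lemma 4 applies conditionally with $\bar x=x^*$. Hence, for some constant $C'$,
$$\mathbb E\big[\|z^{(N)}-x^*\|^2\mathbf 1_{\mathcal G_N}\big]\le C'Ne^{-2\nu N}.\tag{10}$$
The complementary event contributes at most $4N^2e^{-c_0N}$. Since $N>k/8$, the first claim holds for any $c<\min\{\nu/4,c_0/8\}$.

By Lemma 3, (10), Markov's inequality and the Borel–Cantelli lemma, almost surely $\|z^{(N)}-x^*\|^2\le N^2e^{-2\nu N}$ for all large powers of two $N$. This gives the second claim. ∎

## V. A convergence rate independent of the right-hand side

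The constant $c_0$ is small, and identification takes long, when the problem is nearly degenerate. We now remove this dependence, assuming that a number $H$ satisfying (2) is known. Each randomized step below uses fresh samples, and its probability bound is applied conditionally on the past. The symbol "poly" denotes a polynomial with absolute coefficients and degree.

We first consider Kaczmarz steps for a possibly inconsistent system. On drawing constraint $i$, set
$$y_{t+1}=y_t-\mathbf 1_{\{i\in J\}}(\langle a_i,y_t\rangle-\beta_i)a_i.\tag{11}$$
The next lemma combines the estimate of [13] with a quantitative form of Meshulam's boundedness theorem [14]. Induction on the number of subspaces is also used in [18]. Only the logarithm of the large constant $C_H$ will enter our complexity bound.

**Lemma 5.** *Suppose $|\langle a_i,\bar y\rangle-\beta_i|\le\sigma$ for $i\in J$, and let $C_H=(6H)^{2m^2}$. Then $y_N-y_0\in S_J$ and, with probability at least $1-\zeta$,*
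$$\|P_J(y_N-\bar y)\|\le\zeta^{-1/2}e^{-N/(2mH^2)}\|y_0-\bar y\|+C_H\sigma.$$

*Proof.* The inclusion is immediate. A step with $i\in J$ acts on $u=P_J(y-\bar y)$ by
$$u\mapsto(I-a_ia_i^T)u+(\beta_i-\langle a_i,\bar y\rangle)a_i.$$
The trajectory is the sum of the homogeneous trajectory and the trajectory started at zero. By (3), the mean squared norm of the first contracts by the factor $1-1/(mH^2)$ per sample. Markov's inequality gives the first term of the bound. It remains to bound the second trajectory by $C_H\sigma$, which we do for every index sequence.

For a finite sequence $W$, let $R_W$ be the corresponding product of the matrices $I-a_ia_i^T$. Let $P_W$ be the projector onto the span $S_W$ of its rows. Put $c_j=(3H)^j$. We claim that, if $W$ has at most $j$ distinct indices, then for every $u$,
$$\|P_Wu\|\le c_j\Delta,\qquad\text{where }\Delta=(\|u\|^2-\|R_Wu\|^2)^{1/2}.$$
The case $j=0$ is trivial. For an index $i$ in $W$, let $W'$ be the prefix before its first occurrence. By induction, $\|R_{W'}u-u\|\le2\|P_{W'}u\|\le2c_{j-1}\Delta$. Also $|\langle a_i,R_{W'}u\rangle|\le\Delta$. Thus $|\langle a_i,u\rangle|\le3c_{j-1}\Delta$, and (3) proves the claim. In particular, $R_W$ has norm at most $1-1/(2c_m^2)$ on $S_W$.

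Next we construct $E_j$ such that every sequence with at most $j$ distinct indices takes zero to a point of norm at most $E_j\sigma$. Take $E_0=0$. Split a sequence with exactly $j$ distinct indices into successive shortest blocks containing all of them, followed by a remainder. Each piece acts on $S_W$ as an affine map whose translation has norm at most $(E_{j-1}+1)\sigma$. The complete blocks contract by the factor $1-1/(2c_m^2)$, and the remainder is nonexpansive. So we may take $E_j=(2c_m^2+1)(E_{j-1}+1)$. This gives $E_m\le(4c_m^2)^m\le C_H$. ∎

We now describe a routine $\operatorname{Proj}(Y,v,\eta)$ that approximates $\Pi_Y[v]$ for $Y=\{d\mid Ad\le\beta\}$ and $0<\eta\le1/2$. Each $\beta_i$ must be computable from the corresponding sample. The routine also applies to a subsystem with a membership test, by ignoring the other rows and setting their penalties to zero. Let
$$
\vartheta_j=3H+m+3-j,\qquad K=m\vartheta_0+5,\qquad\Gamma=\frac{9(m+1)HK^2}{\eta},
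$$
and put $\psi=\Gamma h_{1/\Gamma}$ and $t_i(d)=\langle a_i,d\rangle-\beta_i$. Starting with $F_0=\emptyset$, perform the following for $j=0,\dots,m$.

**P1.** Run (11) from $v$, with index set $F_j$ and zero right-hand side, to obtain $v_j$ with $v_j-v\in S_{F_j}$ and $\|P_{F_j}v_j\|\le1$. Set $\tau=\max\{1,\|v_j\|/K\}$.

**P2.** Use Corollary 1 to compute a point $d_{j+1}$ within $\Gamma^{-2}$ of the minimizer of
$$
\Phi(d)+2mH\Gamma\sum_{i\in F_j}|\langle a_i,d-d_j\rangle|,\qquad\text{where }\ \Phi(d)=\tfrac12\|d-v_j/\tau\|^2+\sum_{i\notin F_j}\psi(t_i(d)).
$$

**P3.** If $\tau=1$ or $\|d_{j+1}\|>2$, return $\tau d_{j+1}$. Otherwise set $F_{j+1}=\{i\mid\psi'(t_i(d_{j+1}))\ge\vartheta_{j+1}\}$.

The run lengths in P1 and P2 are taken from Lemma 5 and Corollary 1, so the accuracy conditions need not be tested.

The slope $\psi'(t_i(d))$ acts as a multiplier. When it is large, P2 freezes the constraint at its *current residual*, rather than at zero. The slope then stays large in later stages. In this way the single vector $d_j$ encodes all the constraints fixed so far.

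**Lemma 6.** *Let $Y\neq\emptyset$ and $p=\Pi_Y[v]$. Suppose that $\|p\|\le1$ or that $\beta=0$. Using $\mathrm{poly}(m,H,1/\eta)\ln((2+\|v\|)/\zeta)$ samples, the routine returns, with probability at least $1-\zeta$, a point within $\eta\max\{1,\|p\|\}$ of $p$.*

*Proof.* Allow failure probability $\zeta/(2m+2)$ in each run of P1 and P2. The sample bound follows from Lemma 5 with $\bar y=0$ and $\sigma=0$, and from Corollary 1 with $\Lambda=2m^2H\Gamma$. Assume from now on that all runs succeed.

Put $\omega=4K^2/\Gamma$, so that
$$2(m+1)H\omega+\Gamma^{-2}\le\eta.\tag{12}$$
For the analysis only, choose $d_0\in Y$ with $\|d_0\|\le1$. We show by induction that the following hold whenever stage $j$ is reached.

- **(A)** $\|d_j\|\le2$. For $i\notin F_j$, $t_i(d_j)\le1/\Gamma$. For $i\in F_j$, $|t_i(d_j)|\le3K^2/\Gamma+j\Gamma^{-2}$.
- **(B)** For some $\beta^j$ with $\|\beta^j-\beta\|_\infty\le\omega$, the set $Y(F_j,\beta^j)$ is nonempty and $\|\Pi_{Y(F_j,\beta^j)}[v]-p\|\le2jH\omega$.
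- **(C)** $|F_j|\ge j$.

They hold for $j=0$, with $\beta^0=\beta$. Assume them at stage $j\le m$.

*The penalized subproblem.* Let $\bar d$ minimize $\Phi$ on $d_j+S_{F_j}^\perp$. Since $\psi(t)\le1$ for $t\le1/\Gamma$,
$$\Phi(\bar d)\le\Phi(d_j)\le\tfrac12(K+2)^2+m\le3K^2.$$
Consequently $\|\bar d-v_j/\tau\|\le3K$, and $t_i(\bar d)\le3K^2/\Gamma$ for $i\notin F_j$. The gradient $\nabla\Phi(\bar d)$ lies in $S_{F_j}$ and has norm at most $3K+m\Gamma\le2m\Gamma$. By (2), we can write
$$
v_j/\tau=\bar d+A^T\lambda,\qquad\lambda_i=\psi'(t_i(\bar d))\ \ (i\notin F_j),\qquad|\lambda_i|\le2mH\Gamma\ \ (i\in F_j).\tag{13}
$$
This is the optimality condition for the problem in P2. Hence $\|d_{j+1}-\bar d\|\le\Gamma^{-2}$.

Set $\beta_i'=\langle a_i,\bar d\rangle$ if $i\in F_j$ or $\lambda_i>0$, and $\beta_i'=\beta_i$ otherwise. For $i\notin F_j$, we have $\lambda_i>0$ exactly when $t_i(\bar d)>-1/\Gamma$. Together with (A) and the bound on $t_i(\bar d)$, this shows that $\|\beta'-\beta\|_\infty\le\omega$ and $\bar d\in Y':=Y(F_j,\beta')$. By (13), $\bar d=\Pi_{Y'}[v_j/\tau]$.

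Since $v_j-v\in S_{F_j}$, the points $v$ and $v_j$ have the same projection $p'$ onto $Y'$. Lemma 1(a) and (B) give
$$\|p'-p\|\le2(j+1)H\omega.\tag{14}$$

*The routine stops.* If $\tau=1$, then $\bar d=p'$, and the result follows from (12) and (14).

Suppose instead that $\tau>1$ and $\|d_{j+1}\|>2$. The points $\bar d$ and $p'$ minimize $\frac1{2t}\|d\|^2-\langle v_j/\tau,d\rangle$ over $Y'$ for $t=1$ and $t=\tau$, respectively. Adding the two minimality inequalities gives $\|\bar d\|\le\|p'\|$. Thus $\|p\|>2-\eta>1$, and we are in the case $\beta=0$.

The set $\mathcal C=Y(F_j,0)$ is a cone, so $\tau\Pi_{\mathcal C}[v_j/\tau]=\Pi_{\mathcal C}[v_j]=\Pi_{\mathcal C}[v]$. By Lemma 1(a) and (B),
$$\|\bar d-\Pi_{\mathcal C}[v_j/\tau]\|\le H\omega,\qquad\|\Pi_{\mathcal C}[v]-p\|\le(2j+1)H\omega.$$
With (12), we obtain $\|\tau d_{j+1}-p\|\le\tau\eta$. This also implies $\|p\|\ge\tau(2-\eta)\ge\tau$, so the error is at most $\eta\|p\|$.

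*The routine continues.* Now $\tau>1$ and $\|\bar d\|\le3$. The function $\psi'$ is $(\Gamma^2/2)$-Lipschitz, so
$$|\psi'(t_i(d_{j+1}))-\psi'(t_i(\bar d))|\le1\qquad\text{for all }i.$$
Since $t_i(\bar d)=t_i(d_j)$ for $i\in F_j$, it follows that $F_j\subseteq F_{j+1}$. Every new index satisfies $\lambda_i\ge\vartheta_{j+1}-1>3H$, and therefore $|t_i(\bar d)|\le3K^2/\Gamma$. Every $i\notin F_{j+1}$ satisfies $\psi'(t_i(d_{j+1}))<\Gamma$, and therefore $t_i(d_{j+1})<1/\Gamma$. These facts give (A) at stage $j+1$.

Apply Lemma 1(b) to $Y'$, $v_j$, the point $\bar d$ and the multiplier $\tau\lambda$. By (13),
$$\|v_j-\bar d-\tau A^T\lambda\|=(\tau-1)\|\bar d\|\le3\tau.$$
So all the new constraints are tight at $p'$. Hence $p'$ is also the projection of $v$ onto $Y(F_{j+1},\beta')$, and (14) gives (B) with $\beta^{j+1}=\beta'$.

Finally, suppose $F_{j+1}=F_j$. Then $\lambda_i\le\vartheta_0$ outside $F_j$, and (13) yields
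$$\operatorname{dist}(v_j/\tau,S_{F_j})\le3+m\vartheta_0=K-2.$$
This contradicts $\|v_j/\tau\|=K$ and $\|P_{F_j}v_j\|\le1$. Thus (C) holds at stage $j+1$. As there are only $m$ constraints, the routine stops at some stage $j\le m$. ∎

Using Lemma 6 at every step of projected gradient descent would give a sample bound quadratic in $\ln(1/\varepsilon)$. To get a linear rate, we call it only near the at most $m$ scales given by the slacks $\sigma_i$. The iteration (9) carries the error from one such scale to the next.

Let $D>0$ satisfy $D\ge\|x_1-x^*\|+\|\nabla f(x_1)\|/L$, and let $0<\varepsilon\le D$. Put
$$Q=12\kappa^2HC_H,\qquad M=\lceil2\kappa\ln(8Q)\rceil.$$
The **restarted method** begins with $(y,r)=(x_1,D)$. It repeats the following round until $r\le\varepsilon$, and then returns $y$.

**R1.** Let $J=\{i\mid b_i-\langle a_i,y\rangle\le r\}$. Run (11) from $y$ with $\beta=b$, obtaining $y'$.

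**R2.** Run (9) from $y'$ with index set $J$ and $\beta_i=\langle a_i,y'\rangle$, obtaining $z$.

**R3.** Compute $\pi=\max_{i\in J}|\langle a_i,z\rangle-b_i|$ as a running maximum over samples. With $\mathcal C=\{d\mid\langle a_i,d\rangle\le0,\ i\in J\}$, set
$$\hat\chi=\varepsilon\Big\|\operatorname{Proj}\Big(\mathcal C,-\frac{\nabla f(z)}{L\varepsilon},\frac12\Big)\Big\|,\qquad(y,r)\leftarrow\big(z,\ \kappa(2\hat\chi+\varepsilon+H\pi)\big).$$

**R4.** Repeat $M$ times:
$$y\leftarrow y+2r\operatorname{Proj}\Big(\frac{X-y}{2r},-\frac{\nabla f(y)}{2rL},\frac1{4\kappa}\Big),\qquad r\leftarrow\Big(1-\frac1{2\kappa}\Big)r.$$

The run lengths are specified in the proof below. All index sets and right-hand sides are evaluated from the current sample and a fixed number of stored vectors.

**Proposition 2.** *There is a polynomial $\mathcal P=\mathrm{poly}(m,H,\kappa)$ with the following properties.*

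*(a) For $0<\zeta\le1/e$, with probability at least $1-\zeta$, the restarted method returns a point within $\varepsilon$ of $x^*$ after at most $\frac12\mathcal P\ln(D/(\varepsilon\zeta))$ samples.*

*(b) For every $k\ge1$, a truncated run using at most $k$ samples gives a point $\hat x_k$ with*
$$\mathbb E\|\hat x_k-x^*\|^2\le5D^2e^{-k/\mathcal P}.$$

*Proof.* Consider a round that starts with $\|y-x^*\|\le r\le D$. Then $I^*\subseteq J$, and
$$\sigma:=\max_{i\in J}\sigma_i\le2r.$$
Let $\bar x$ minimize $f$ on $y'+S_J^\perp$. Call the round successful if all of the following hold:

- $\|P_J(y'-x^*)\|\le\varepsilon+C_H\sigma$;
- $\|z-\bar x\|\le\varepsilon$;
- every constraint is drawn while $\pi$ is computed;
- all calls of $\operatorname{Proj}$ attain the accuracy in Lemma 6.

We first analyze a successful round, and then count samples.

*Steps R1 and R2.* Both $\nabla f(\bar x)$ and $g^*$ belong to $S_J$, and $P_J\bar x=P_Jy'$. Therefore
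$$\mu\|\bar x-x^*\|^2\le\langle\nabla f(\bar x)-g^*,P_J(y'-x^*)\rangle\le L\|\bar x-x^*\|(\varepsilon+C_H\sigma).$$
It follows that
$$\|z-x^*\|\le\bar e:=2\kappa C_H(\sigma+\varepsilon).\tag{15}$$

*Step R3.* Let $\chi=\|\Pi_{\mathcal C}[-\nabla f(z)/L]\|$. Lemma 6 with $\beta=0$ gives $|\hat\chi-\chi|\le\frac12\max\{\varepsilon,\chi\}$. In particular, $\chi\le2\hat\chi+\varepsilon$.

Let $X_J$ be the polyhedron defined by the constraints of (1) indexed by $J$. Since $I^*\subseteq J$, the map $T_J(x)=\Pi_{X_J}[x-\nabla f(x)/L]$ fixes $x^*$, and it contracts by the factor $1-1/\kappa$. The right-hand sides defining $X_J$ and $z+\mathcal C$ differ by at most $\pi$. By Lemma 1(a),
$$\|z-x^*\|\le\kappa\|z-T_J(z)\|\le\kappa(\chi+H\pi).$$
Thus the new pair satisfies $\|y-x^*\|\le r$.

To bound the new $r$ from above, note that $-g^*$ is a nonnegative combination of rows in $J$. Hence $\Pi_{\mathcal C}[-g^*/L]=0$, and $\chi\le\|z-x^*\|$. By (15), $\hat\chi\le\frac32\bar e$ and $\pi\le\sigma+\bar e\le2\bar e$. After R3 we therefore have
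$$\varepsilon\le r\le6\kappa H\bar e=Q(\sigma+\varepsilon).$$

*Step R4.* Let $T(x)=\Pi_X[x-\nabla f(x)/L]$. If $\|y-x^*\|\le r$, then $\|T(y)-y\|\le2r$. So the projection requested in R4 has norm at most $1$. By Lemma 6, the new point is within $r/(2\kappa)$ of $T(y)$, and hence within $(1-1/(2\kappa))r$ of $x^*$. At the end of the round,
$$\|y-x^*\|\le r\le(\sigma+\varepsilon)/8\le D.\tag{16}$$

*Number of rounds.* If the method does not stop, (16) implies $\sigma>7\varepsilon$. The value of $\sigma$ in the next round is at most $2r\le(\sigma+\varepsilon)/4<\sigma$. Since $\sigma$ always belongs to $\{0,\sigma_1,\dots,\sigma_m\}$, the method stops within $m+1$ consecutive successful rounds.

*Number of samples.* Each round has $M+4$ randomized parts. Give each of them failure probability
$$\zeta'=\frac{\zeta}{(m+1)(M+4)}.$$
Before the first failure, the estimates above show that $y$, $y'$, $\bar x$ and $z$ stay within $3QD$ of $x^*$. Since $\|g^*\|\le LD$, the gradients at these points have norm at most $4QLD$. The radii in R4 are at least $2^{-M}\varepsilon$. Both $\ln Q$ and $M$ are bounded by $\mathrm{poly}(m,H,\kappa)$.

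Insert these bounds into Lemma 5 with $\bar y=x^*$, into Lemma 4 followed by Markov's inequality, and into Lemma 6. They show that a run length of
$$\mathrm{poly}(m,H,\kappa)\,\ln\frac{D}{\varepsilon\zeta}$$
suffices for R1, for R2, and for each call of $\operatorname{Proj}$. For $\pi$, it suffices to take $\lceil m\ln(m/\zeta')\rceil$ samples. A union bound proves (a).

For (b), put $\ell=k/\mathcal P$. If $\ell<1$, return $x_1$, for which the bound is immediate. Otherwise take $\varepsilon=De^{-\ell/2}$ and $\zeta=e^{-\ell}$, so that the sample bound in (a) is at most $k$. If the run has not produced an output within $k$ samples, return $x_1$. If it has, project the output onto the ball of radius $D$ centered at $x_1$, which contains $x^*$. The mean square error is at most
$$\varepsilon^2+4D^2\zeta=5D^2e^{-\ell}.\qquad∎$$

For example, suppose the constraint matrix is totally unimodular before normalization. The inverses of its nonsingular square submatrices have entries $0$ and $\pm1$, so (2) holds with $H=n^2$. Proposition 2 then gives root mean square error $\varepsilon$ with $\mathrm{poly}(m,n,\kappa)\ln(2D/\varepsilon)$ samples, for every real right-hand side for which (1) is feasible.

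## VI. Conclusion

For smooth strongly convex problems with linear inequalities, independent constraint samples and a fixed number of vectors are enough for linear convergence in mean square. This replaces the $O(1/\sqrt k)$ rate of [6] with no further assumption on the problem.

The two methods have different limitations. The corrected method is simple and needs no Hoffman constant, but its transient depends on the instance. The restarted method has a uniform exponent, but needs bounds on $H$ and $D$. Its polynomial $\mathcal P$ has a high degree, and we do not claim that it outperforms primal-dual methods when $m$ multipliers can be stored. The best dependence on $m$, $H$ and $\kappa$ in this setting remains open.
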